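\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Exp}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\pd}{\partial}
\newcommand{\tends}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Diffusion limits for observables of random walk on a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which diffusions are limits, in finite-dimensional distributions, of arbitrary functions of the stationary
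random walk on a hypercube, run at an arbitrary speed. For a normally reflected Langevin diffusion with a smooth
positive density on an open convex subset of $\R^k$, we show that the domain must be a chamber of a reflection group,
that the density must be a Gaussian factor times integer powers of linear forms and sines, and that the exponents at
every corner must come from an isoparametric map. On cones these conditions are also sufficient. Reflected Brownian
motion in a convex body is such a limit exactly when the body is an alcove. Stationary Dyson Brownian motion with
$N\ge3$ particles and $\beta>0$ is one exactly when $\beta\in\{1,2,4\}$ or $(N,\beta)=(3,8)$. We also list all limits
among positive recurrent regular diffusions on an interval, and show that a Langevin limit on a Riemannian manifold
forces non-negative sectional curvature.
\end{abstract}

\section{Introduction}

The sum of the coordinates of a random walk on $\{-1,1\}^d$ is the Ehrenfest urn, whose Ornstein-Uhlenbeck (OU) limit
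goes back to Kac \cite{kac}; see Schach \cite{schach} for several urns and Mont\'egut \cite{montegut} for other time
scales. Skipper \cite{skipper} proved that the same limit is shared by all normalised linear projections with uniformly
small weights. Such projections are usually not Markov for finite $d$, and acquire a closed evolution only in the limit.
His motivation was the general problem, surveyed in \cite{givon}, of obtaining closed equations for a few macroscopic
variables of a large random system.

Here we ask which closed equations the Ehrenfest dynamics can produce at all. We start the walk in equilibrium and allow
any time scale and any sequence of observables, with no condition of degree, symmetry or regularity. There is no
constraint on the limiting law at a single time, since every law can be approximated by a function of fair bits. Nor are
the dynamical examples few: they include Brownian motion on every compact connected Lie group and on every sphere.

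Our main result is that the limits are nevertheless rigid, whatever the number $k$ of macroscopic variables. Suppose
that a limit solves $dY=\nabla\log w(Y)\,dt+\sqrt2\,dB$ in an open convex subset of $\R^k$, with normal reflection and
$w$ smooth and positive. Then the domain is a chamber of a discrete reflection group, and the equation is of
Calogero-Sutherland type with integer couplings. Moreover, the couplings at each corner are those of an exact polynomial
factor of a finite-dimensional OU process. For cones this is a necessary and sufficient condition. It settles which
convex bodies have a reflected Brownian motion that is a limit, and it recovers Dyson's values $\beta=1,2,4$, with one
octonionic exception, from a hypothesis in which no matrices appear. The same restrictions hold for observables of any
stationary system of independent reversible particles whose individual jump rates tend uniformly to zero.

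The closest probabilistic work known to us concerns observables of bounded degree. Kusuoka and Tudor \cite{kt} studied
convergence in a fixed Wiener chaos to invariant laws of diffusions, and ruled out beta limits. Herry, Malicet and Poly
\cite{hmp} described all limit laws of bounded-degree polynomials in i.i.d.\ variables with finite moments. Assaad
\cite{assaad} identified limits of a fixed chaos under stationary OU noise. Without a bound on the degree, the
obstruction has to come from the dynamics, and diffusions with beta marginals do occur. For Dyson's model \cite{dyson},
particular matrix processes with independent entries are known to fail; see \cite{fty} and the account of Yabuoku's work
in \cite{him}. The constructions for general $\beta$ in \cite{ag,him} let the noise depend on the current eigenvectors.

The form of our answer comes from geometry. Smooth maps that carry Euclidean Brownian motion exactly to a Langevin
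diffusion are studied there under the name \emph{isoparametric}. Cartan \cite{cartan} found the multiplicities
$1,2,4,8$, and Terng \cite{terng85,terng89} attached finite and affine reflection groups to isoparametric submanifolds
of Euclidean and Hilbert spaces. Those theorems do not apply to our problem, where the maps are arbitrary functions on
finite sets of growing dimension and only their laws converge. The main step is to show that the Markov property of the
limit produces a Euclidean tensor calculus on the cube, exact up to vanishing errors. Two classical computations can
then be repeated: O'Neill's curvature formula \cite{oneill} and the Riccati equation for parallel hypersurfaces. The
second exhibits $w$ as a limit of determinants, which is where the integers come from. We also use the notion of
convergence of Kuwae and Shioya \cite{ks} and the iterated gradients of Ledoux \cite{ledoux}.

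\section{Set-up and main results}

Write $\B^d:=\{-1,1\}^d$ and $\N_0:=\{0,1,\dots\}$. Let $X^{(d)}$ be the walk on $\B^d$ that starts from the uniform law
and whose coordinates change sign independently at rate $q_d>0$. A process $Y=\{Y_t\}_{t\ge0}$ in a Polish space $\cY$
is \emph{attainable} if there are rates $q_d$ and maps $f_d:\B^d\to\cY$ such that, as $d\to\infty$,
\begin{equation}\label{conv}
f_d(X^{(d)})\longrightarrow Y\quad\text{in finite-dimensional distributions.}
\end{equation}
Since $f_d$ may ignore coordinates, convergence along a subsequence is enough.

\begin{rem}
Suppose that observables of the stationary lazy walk of \cite{skipper}, with any pulse spacing tending to zero, converge
in Skorokhod space to a continuous process. Replacing the pulses by a Poisson clock does not change the limit, which is
therefore attainable. Lemma \ref{lem:constr} gives the same conclusion for other systems of independent particles.
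\end{rem}

Let $\Om$ be a connected Riemannian manifold without boundary, not necessarily complete. Let $\mu=w\,d\mathrm{vol}$ be
a probability measure with $w$ smooth and positive. The \emph{Langevin diffusion} of $(\Om,w)$ is the stationary Markov
process with Dirichlet form
\begin{equation}\label{form}
\cE(g,g):=\int_\Om|\nabla g|^2\,d\mu ,
\end{equation}
defined for all $g\in L^2(\mu)$ with weak gradient in $L^2(\mu)$. Its generator $\cL$ acts in $\Om$ as
$\Delta+\nabla\log w\cdot\nabla$. On a convex domain this choice of form means normal reflection. Nothing is assumed
about $w$ at the boundary.

\subsection{Additive noise: diffusions on convex domains}

A \emph{reflection group} is a discrete group $W$ of isometries of $\R^k$, possibly trivial, generated by reflections.
We use the following facts from \cite[Ch.~V, \S3]{bourbaki}. The reflecting hyperplanes, or \emph{mirrors}, form a
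locally finite family with finitely many directions. The components of their complement, the \emph{chambers}, are
permuted transitively by $W$, and the reflections in the walls of one chamber generate $W$. The stabiliser $W_y$ of a
point is finite and is generated by the reflections in the mirrors through $y$. A bounded chamber is an \emph{alcove};
in that case $W$ contains a lattice of translations of rank $k$.

Fix a chamber $\Om$. For a mirror $H$, let $\ell_H$ be the signed distance to $H$, positive on $\Om$, and let $\pd_H$ be
the derivative along $\nabla\ell_H$. A \emph{multiplicity} is a $W$-invariant assignment $H\mapsto m_H\in\N_0$. Define
$\Pi_m$ as a product with one factor for each class of parallel mirrors. A class consisting of one mirror $H$
contributes $\ell_H^{m_H}$. Any other class is invariant under reflection in each of its members, so it has the form
$\{\lambda\in\frac\pi2\mathbb Z\}$, with $\lambda$ affine and $0<\lambda<\frac\pi2$ on $\Om$. It contributes
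$\sin^a\lambda\,\cos^b\lambda$, where $a$ and $b$ are the multiplicities at $\lambda=0$ and $\lambda=\frac\pi2$.

For finite $W$, take a fixed point as origin and set
\[
M:=k+\sum_Hm_H,\qquad \Delta_m:=\Delta+\sum_H\frac{m_H}{\ell_H}\,\pd_H .
\]
We call $(W,m)$ \emph{isoparametric} if there is a unital graded algebra homomorphism $p\mapsto\hat p$, from the
$W$-invariant polynomials in $y\in\R^k$ to the polynomials in $v\in\R^M$, such that
\begin{equation}\label{iso}
\widehat{|y|^2}=|v|^2,\qquad \Delta\hat p=\widehat{\Delta_mp}.
\end{equation}
The images of the basic invariants then form an isoparametric map in the sense of \cite{terng85}. The standard example
sends a symmetric polynomial to the same polynomial in the eigenvalues of a Hermitian matrix. See
\cite{thorbergsson} for the classification in rank at least three, which we shall not need.

\begin{thm}\label{thm:main}
Let $\Om\subset\R^k$ be open and convex, and let $Y$ be the Langevin diffusion of $(\Om,w)$. If $Y$ is attainable, then
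there are a reflection group $W$ and a multiplicity $m$ such that:
\begin{itemize}
\item[(i)] $\Om$ is a chamber of $W$, and $w=e^{-V}\Pi_m$ for a $W$-invariant polynomial $V$ of degree at most two;
\item[(ii)] $(W_y,m)$ is isoparametric for every $y\in\overline\Om$.
\end{itemize}
Conversely, if $\Om$ is a cone, then (i) and (ii) imply that $Y$ is attainable.
\end{thm}

\begin{proof}
Part (i) is Proposition \ref{prop:chamber} and part (ii) is Proposition \ref{prop:corner}. If $\Om$ is a cone, then $W$
is the stabiliser of its apex, and the converse is Lemma \ref{lem:realise}.
\end{proof}

For example, on $\Om=\R^k$ only OU processes occur. To state two further cases, let \emph{Dyson's model} be the Langevin
diffusion with
\[
\Om=\{y_1>\dots>y_N\},\qquad w\propto e^{-|y|^2/2}\prod_{a<b}(y_a-y_b)^\beta ,
\]
and let the \emph{circular model} be the one with
\[
\Om=\Big\{y_1>\dots>y_N>y_1-2\pi,\ \sum_ay_a=0\Big\},\qquad w\propto\prod_{a<b}\sin^\beta\frac{y_a-y_b}2 .
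\]

\begin{thm}\label{thm:examples}
(a) Stationary reflected Brownian motion in a convex body is attainable if and only if the interior of the body is an
alcove.

(b) Let $N\ge3$ and $\beta>0$. Each of Dyson's model and the circular model is attainable if and only if
$\beta\in\{1,2,4\}$ or $(N,\beta)=(3,8)$.
\end{thm}

\begin{proof}
(a) Necessity is Theorem \ref{thm:main}(i). Reflected Brownian motion in an alcove is obtained by folding Brownian
motion on a flat torus, so it is attainable by Lemma \ref{lem:constr}.

(b) For the listed values, the circular model is the radial part of Brownian motion on $SU(N)/SO(N)$, $SU(N)$,
$SU(2N)/Sp(N)$ or $E_6/F_4$ \cite[Ch.~II, \S3]{helgason}. It is therefore attainable by Lemma \ref{lem:constr}. Next,
suppose that the circular model is attainable for some $\beta$. Theorem \ref{thm:main}(ii) at $y=0$ and the converse
part show that the component of Dyson's model in $\{\sum y_a=0\}$ is attainable. Adding an independent OU centre of mass
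gives Dyson's model. Finally, if Dyson's model is attainable, then $\beta$ is an integer and the symmetric group with
multiplicity $\beta$ is isoparametric. Lemma \ref{lem:jordan} leaves only the listed values.
\end{proof}

\begin{rem}
On a general alcove of dimension at least two, Theorem \ref{thm:main} gives necessary conditions only; we do not
determine every multiplicity that occurs. The necessary conditions hold on every time scale, including the scale
$q_d=\frac12$ of \cite{skipper}. The constructions are free to take $q_d\to0$.
\end{rem}

\subsection{General noise: manifolds and intervals}

\begin{thm}\label{thm:curv}
If the Langevin diffusion of a weighted Riemannian manifold $(\Om,w)$ is attainable, then $\Om$ has non-negative
sectional curvature.
\end{thm}

\begin{proof}
This is Lemma \ref{lem:oneill}.
\end{proof}

In one dimension no smoothness need be assumed. The scale and speed may be singular, and the endpoints may be sticky.

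\begin{thm}\label{thm:one}
A positive recurrent regular diffusion on a non-degenerate interval, started in equilibrium, is attainable if and only
if a continuous strictly monotone change of variable and a linear change of time turn it into one of the following:
an OU process; the norm of a standard OU process in $\R^n$; the norm of the projection onto $\R^n$ of Brownian motion on
the unit sphere of $\R^{n+n'}$. Here $n,n'\ge1$ are integers.
\end{thm}

\begin{proof}
By Lemma \ref{lem:regular}, an attainable diffusion becomes a Langevin diffusion after a change of variable. By Theorem
\ref{thm:main}(i), after an affine rescaling its density is proportional to $e^{-y^2/2}$ on $\R$, to
$y^{n-1}e^{-y^2/2}$ on $(0,\infty)$, or to $\sin^{n-1}y\,\cos^{n'-1}y$ on $(0,\frac\pi2)$. These are the three processes
listed, the last in the variable $\sin y$. All three are attainable by Lemma \ref{lem:constr}.
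\end{proof}

\section{Results for observables on the cube}

\subsection{Constructions}

\begin{lem}\label{lem:constr}
The class of attainable processes is closed under linear time changes, limits in finite-dimensional distributions, Borel
maps and finite independent products. It contains:
\begin{itemize}
\item[(a)] the stationary OU process;
\item[(b)] every limit in finite-dimensional distributions of Borel functions of $\xi^{(n)}$, where $\xi^{(n)}$ is a
finite family of independent stationary reversible jump processes on Polish spaces, each with total jump rate at most
$r_n$, and $r_n\to0$;
\item[(c)] stationary Brownian motion on a compact connected Lie group with a bi-invariant metric, and hence on spheres
and compact symmetric spaces.
\end{itemize}
\end{lem}

\begin{proof}
Time changes are absorbed by $q_d$. By the spectral theorem, any symmetric Markov semigroup satisfies
$\|P_t-P_s\|_{2\to2}\le|\log(t/s)|$. Hence, for bounded continuous $h_j$, the expectations $\Exp\prod_jh_j(Y_{t_j})$ are
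equicontinuous on $\{t_1<t_2<\cdots\}$, uniformly over attainable $Y$. Convergence is thus decided by countably many
tests, and a diagonal argument gives closure under limits. A Borel map is a limit in probability of maps that are almost
everywhere continuous for the law of $Y_0$, which gives closure under Borel maps.

A product of $n$ bits of rate $q$ is a bit of rate $nq$. Taking limits, any finite family of independent bits with
arbitrary rates in $[0,\infty)$ is attainable. This gives independent products, and also constant processes with an
arbitrary law. Part (a) is the central limit theorem for $d^{-1/2}\sum_iX^{(d)}_i$.

For (b), drop the index $n$ and write the generator of the $i$th particle as $r(K_i-1)$, where the Markov kernel $K_i$
is reversible for the stationary law $\nu_i$. Draw independent pairs $(a_i^+,a_i^-)$ with the symmetric laws
$\nu_i(da)K_i(a,da')$ and keep them fixed. Let $\xi_i'(t)$ equal $a_i^\pm$ according to the sign of an independent bit
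of rate $r$. Then $\xi'$ is attainable. Let $G$ be the generator of $\xi$, and $G'$ that of the pairs and bits together.
For a bounded function $F$ of the configuration, $G'F=r\sum_i\delta_iF$, where $\delta_iF$ is the change caused by
flipping bit $i$. Given $\xi'$, these summands are independent and $G'F$ has mean $GF$. Therefore
\[
\|G'F-GF\|_2^2\le r^2\sum_i\Exp(\delta_iF)^2=-2r\langle F,GF\rangle .
\]
Duhamel's formula and Cauchy-Schwarz give $\|e^{tG'}F-e^{tG}F\|_2\le\sqrt{rt}\,\|F\|_2$. By iteration, observables of
$\xi$ and of $\xi'$ have the same limits.

For (c), consider the stationary walk that is multiplied on the left, at rate $1/\eta$, by a sample of the heat kernel
at time $\eta$. The jump law is symmetric and invariant under conjugation. So the product of $n$ independent copies,
each slowed down by the factor $n$, has the law of the walk itself. Apply (b) and let $\eta\to0$. (This product is a
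discrete form of the parallel transport map of \cite{tt}.)
\end{proof}

\subsection{An asymptotic calculus}

Let $x^i$ be $x\in\B^d$ with coordinate $i$ flipped, and put $\epsilon:=\sqrt{q_d/2}$. For a function $F$ on $\B^d$ with
values in a Euclidean space, define
\[
D_iF(x):=\epsilon\,\big(F(x^i)-F(x)\big),\qquad DF:=(D_iF)_{i\le d},\qquad LF:=2\epsilon\sum_iD_iF .
\]
Then $L$ is the generator of $X^{(d)}$. The operators $D_i$, $L$ and $P_t:=e^{tL}$ all commute, so $D^nF$ is a symmetric
tensor. Tensors carry the Hilbert-Schmidt norm $|\cdot|$. The usual interpolation \cite{bgl},
$P_t|F|^2-|P_tF|^2=2\int_0^tP_s|DP_{t-s}F|^2ds$, and Jensen's inequality give
\begin{equation}\label{smoothing}
|DP_tF|^2\le P_t|DF|^2,\qquad |DP_tF|^2\le\frac1{2t}\,P_t|F|^2 .
\end{equation}

A \emph{field} is a sequence $F=(F_d)$ of such functions, with targets that may depend on $d$, for which
\[
\|F\|_p:=\limsup_{d\to\infty}\,(\Exp|F_d|^p)^{1/p}<\infty\qquad(2\le p<\infty).
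\]
We write $F\equiv G$ if $\|F-G\|_2=0$. By interpolation, all the $\|F-G\|_p$ then vanish. A \emph{product} $F\cdot G$ is
the pointwise image of $(F_d,G_d)$ under bilinear maps with uniformly bounded norms. Tensor products, matrix products
and inner products are examples. A field is \emph{smooth} if every $L^jF$ is a field. It is \emph{diffuse} if it is
smooth and satisfies the Lindeberg-type condition
\[
\Lambda(F):=\limsup_{d\to\infty}\ \epsilon^{-2}\,\Exp\sum_i|D_iF|^4=0 .
\]

\begin{lem}\label{lem:calculus}
The smooth fields and the diffuse fields are each closed under sums, products, $P_t$, $L$ and $D$. On smooth fields, $L$
and $D$ respect $\equiv$. Diffuse fields satisfy
\begin{equation}\label{leibniz}
D(F\cdot G)\equiv DF\cdot G+F\cdot DG .
\end{equation}
\end{lem}

\begin{proof}
From $F=\int_0^\infty e^{-t}P_t(1-L)F\,dt$ and \eqref{smoothing} we get $\|DF\|_p\le2\|(1-L)F\|_p$. Thus $D$ preserves
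smoothness. In the exact identity
\begin{equation}\label{Lprod}
L(F\cdot G)=LF\cdot G+F\cdot LG+2\sum_iD_iF\cdot D_iG
\end{equation}
the last term is a product of $DF$ and $DG$. Induction on $j$ shows that $L^j(F\cdot G)$ is a field for all smooth $F$
and $G$. The assertion about $\equiv$ follows from $\|LF\|_2^2\le\|F\|_2\|L^2F\|_2$ and
$\|DF\|_2^2\le\|F\|_2\|LF\|_2$.

Give the pair $(x,i)$ the mass $2^{-d}|D_iF(x)|^2$. This measure $\rho_d$ is invariant under $(x,i)\mapsto(x^i,i)$, and
$\Lambda(F)=\limsup\int|F(x^i)-F(x)|^2d\rho_d$. Hence $\Lambda(F)\le4\|F\|_4^2\|DF\|_4^2$. Also $\Lambda^{1/4}$ is a
seminorm, which $P_t$ contracts, and \eqref{smoothing} applied to $D_iF$ gives
$\Lambda(DP_tF)\le(2t)^{-2}\Lambda(F)$. So if $F$ is diffuse, then so are $P_tF$, $DP_tF$ and $(P_tF-F)/t$. The last two
differ from $DF$ and $LF$ by fields $T$ with $\|T\|_4+\|DT\|_4=O(t)$. Letting $t\to0$ shows that $DF$ and $LF$ are
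diffuse.

Any field, evaluated at $x$ or at $x^i$, has bounded moments of all orders under $\rho_d$. For diffuse $F$, H\"older's
inequality therefore gives
\[
\int|F(x^i)-F(x)|^2\,\big(|G(x)|+|G(x^i)|\big)^4\,d\rho_d\to0 .
\]
The same holds with the diffuse fields $F$ and $G$ exchanged. As $D_i(F\cdot G)=D_iF\cdot G(x^i)+F(x)\cdot D_iG$,
products are diffuse. Finally, the error in \eqref{leibniz} has components $\epsilon^{-1}D_iF\cdot D_iG$, so its squared
norm is at most a constant times $\sqrt{\Lambda(F)\Lambda(G)}=0$.
\end{proof}

\subsection{Lifting functions of the limit}

From now on $Y$ is a Langevin diffusion or a diffusion as in Theorem \ref{thm:one}, with stationary law $\mu$, semigroup
$Q_t$, generator $\cL$ and Dirichlet form $\cE$. Except in Lemmas \ref{lem:realise} and \ref{lem:jordan}, we assume
\eqref{conv}.

Let $\A$ consist of the $g$ that lie in the domain of every power of $\cL$ and have $\cL^jg\in L^p(\mu)$ for all
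$j\ge0$ and $p<\infty$. It contains $\int\chi(t)Q_th\,dt$ for bounded $h$ and $\chi\in C_c^\infty(0,\infty)$. Being
dense and invariant under $Q_t$, it is a core for $\cL$ and for $\cE$.

For a scalar field $F$ and $g\in L^2(\mu)$, write $F\tends g$ if
\[
\Exp|F_d-h(f_d)|^2\to\int|g-h|^2d\mu\qquad\text{for all }h\in C_b(\cY).
\]
By approximating $g$ with $h$, and by uniform integrability, this is equivalent to convergence in law of $(f_d,F_d)$ to
$(Y_0,g(Y_0))$, and the convergence holds jointly for several fields. So $\tends$ respects sums, products, inequalities,
moments and limits in $\|\cdot\|_2$, and $g$ determines $F$ up to $\equiv$. Every $g\in\bigcap_pL^p(\mu)$ is the limit of
a field: take $h_n\in C_b(\cY)$ tending to $g$ in every $L^p$, and $F_d=h_{n(d)}(f_d)$ with $n(d)\to\infty$ slowly
enough. A \emph{lift} of $g$ is a smooth field $F\tends g$.

\begin{lem}\label{lem:lift}
A function has a lift if and only if it belongs to $\A$. If $F$ lifts $g$, then $P_tF$ lifts $Q_tg$, $LF$ lifts $\cL g$,
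and $F$ is diffuse.
\end{lem}

\begin{proof}
Put $Y^d:=f_d(X^{(d)})$. For $g,h\in C_b(\cY)$, reversibility gives
\[
\Exp|P_t(g\circ f_d)-h\circ f_d|^2=\Exp\, g(Y^d_0)g(Y^d_{2t})-2\,\Exp\, h(Y^d_0)g(Y^d_t)+\Exp\, h(Y^d_0)^2 .
\]
Because $Y$ is Markov and reversible, the right side tends to $\int|Q_tg-h|^2d\mu$. By approximation, $F\tends g$ always
implies $P_tF\tends Q_tg$. Integrating against $e^{-t}dt$, expanding the square and using dominated convergence, we also
get $(1-L)^{-1}F\tends(1-\cL)^{-1}g$.

If $F$ is a lift, then $\|(P_tF-F)/t-LF\|_2=O(t)$. So $(Q_tg-g)/t$ is Cauchy as $t\to0$, and $LF\tends\cL g$. By
iteration $g\in\A$. Conversely, let $g\in\A$. Choose fields $T^{(n)}\tends(1-\cL)^ng$ and put
$F^{(n)}:=(1-L)^{-n}T^{(n)}$. For $j\le n$ we have $(1-L)^jF^{(n)}\tends(1-\cL)^jg$, so the limiting $L^p$ norms do not
depend on $n$. Letting $n=n(d)\to\infty$ slowly enough gives a lift.

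Lastly, apply $(a-b)^4=4(a^3-b^3)(a-b)-3(a^2-b^2)^2$ on each edge of the cube. Since $F^2$ and $F^3$ are lifts, we
obtain $\Lambda(F)=4\cE(g^3,g)-3\cE(g^2,g^2)$. This vanishes by the chain rule in \eqref{form}, or in its
one-dimensional counterpart of Section \ref{sec:one}.
\end{proof}

In particular $\A$ is an algebra. Define $\Ga_0(g,h):=gh$ and
\[
2\Ga_{n+1}(g,h):=\cL\Ga_n(g,h)-\Ga_n(\cL g,h)-\Ga_n(g,\cL h),
\]
and write $\Ga:=\Ga_1$ and $\Ga_n(g):=\Ga_n(g,g)$. If $F$ and $G$ lift $g$ and $h$, then \eqref{Lprod} shows that
\begin{equation}\label{gamman}
\langle D^nF,D^nG\rangle\quad\text{lifts}\quad\Ga_n(g,h)\in\A .
\end{equation}

\subsection{Local identities}

Let $U\subset\cY$ be an open set on which $\mu$ and $\cE$ have the smooth form \eqref{form}. Then
$C_c^\infty(U)\subset\A$, and elements of $\A$ are smooth on $U$ by elliptic regularity. We say that $T\equiv0$
\emph{over $U$} if $T\,1_{\{f_d\in K\}}\equiv0$ for every compact $K\subset U$. Two rules will be used repeatedly.

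\begin{itemize}
\item[(R1)] \emph{An identity over $U$ between diffuse fields may be differentiated with $D$.} Indeed, $T\equiv0$ over
$U$ means that $\Psi T\equiv0$ whenever $\Psi$ lifts a function in $C_c^\infty(U)$, and
$\Psi^2DT\equiv D(\Psi^2T)-2D\Psi\otimes\Psi T$.
\item[(R2)] \emph{Given countably many identities over $U$ and a point $y\in\overline U$, there are $x_d\in\B^d$ with
$f_d(x_d)\to y$ at which each identity holds up to $o(1)$.} To see this, take a compact $K_j\subset U$ with non-empty
interior within distance $1/j$ of $y$. The probability of $\{f_d\in K_j\}$ is bounded below for large $d$, so this event
eventually contains a point where the first $j$ errors are less than $1/j$. Now let $j\to\infty$ slowly.
\end{itemize}

Near any compact subset of $U$, a smooth function $g$ agrees with an element of $\A$. In identities over $U$ we write
$g$ both for $g(f_d)$ and for a lift of that element. Work in a relatively compact coordinate patch. Let $Z_a$ lift the
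coordinate $y_a$, and put
\[
E_a:=DZ_a,\qquad S_a:=D^2Z_a,\qquad E_v:=\sum_av_aE_a,\qquad S_v:=\sum_av_aS_a .
\]
Then $\langle E_a,E_b\rangle\equiv\gamma^{ab}$, the inverse metric, and
\begin{equation}\label{chain}
Dg\equiv\sum_a\pd_ag\,E_a,\qquad D^2g\equiv\sum_{a,b}\pd_a\pd_bg\,E_a\otimes E_b+\sum_a\pd_ag\,S_a .
\end{equation}
For the first identity, expand the squared norm of the difference using \eqref{gamman}. The second follows by (R1) and
\eqref{leibniz}. When using (R2) we always include the identities $|D^ng|^2\equiv\Ga_n(g)$ for the functions at hand, so
that their derivatives are bounded at $x_d$ when $y\in U$.

\begin{lem}\label{lem:oneill}
The sectional curvature of $U$ is non-negative. If the coordinates are Euclidean, then $S_aE_b\equiv0$ for all $a,b$.
\end{lem}

\begin{proof}
Put $A_{ab}:=S_aE_b$. Differentiating $\langle E_a,E_b\rangle\equiv\gamma^{ab}$ once gives
$A_{ab}+A_{ba}\equiv\sum_c\pd_c\gamma^{ab}E_c$. Differentiate again. By symmetry, the terms in $D^3Z_1$ and $D^3Z_2$
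cancel from the combination
\begin{multline*}
D^2\gamma^{12}[E_1,E_2]-\tfrac12D^2\gamma^{11}[E_2,E_2]-\tfrac12D^2\gamma^{22}[E_1,E_1]\\
\equiv\langle A_{11},A_{22}\rangle+\langle A_{12},A_{21}\rangle-|A_{12}|^2-|A_{21}|^2 .
\end{multline*}
In Euclidean coordinates $A_{ab}\equiv-A_{ba}$, so $A_{aa}\equiv0$, and the display reads $0\equiv-3|A_{12}|^2$.

In general, take normal coordinates at $y$ and evaluate at points $x_d$ given by (R2). Let $\kappa$ be the curvature of
the first coordinate plane at $y$. On that plane, to second order, $\gamma^{11}=1+\kappa y_2^2/3$,
$\gamma^{22}=1+\kappa y_1^2/3$ and $\gamma^{12}=-\kappa y_1y_2/3$. By \eqref{chain} the left side tends to $-\kappa$.
Hence $\kappa=3\lim|A_{12}(x_d)|^2\ge0$.
\end{proof}

\begin{lem}\label{lem:det}
Let $U$ be a connected open subset of Euclidean $\R^k$. For $v\in\R^k$ and $n\ge2$,
\begin{equation}\label{traces}
\tr S_v^n\equiv\frac{(-1)^{n-1}}{(n-1)!}\,\pd_v^n\log w .
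\end{equation}
In particular $\pd_v^2\log w\le0$. Moreover $w$ extends to an entire function on $\C^k$ of order at most two, and for
$y\in U$ and $v\in\R^k$ all zeros of $z\mapsto w(y+zv)$ are real.
\end{lem}

\begin{proof}
The field $|E_v|^2$ lifts a function that is constant on the patch, and $\sum_av_aLZ_a\equiv\pd_v\log w$. So
\eqref{Lprod} and \eqref{chain} give
\[
0\equiv\tfrac12L|E_v|^2\equiv\tr S_v^2+\pd_v^2\log w .
\]
Differentiating $S_vE_v\equiv0$ gives the Riccati equation $DS_v[E_v]\equiv-S_v^2$. Now
$\tr S_v^n=\langle S_v^{n-1},S_v\rangle$ is a product of diffuse fields, so
$D(\tr S_v^n)[E_v]\equiv-n\tr S_v^{n+1}$. Induction proves \eqref{traces}.

It follows that $|\pd_v^n\log w|\le(n-1)!\,|\pd_v^2\log w|^{n/2}$ throughout $U$. Hence $\log w$ is locally the sum of
its Taylor series along lines. Fix $y\in U$, choose $x_d$ by (R2), and evaluate the matrices $S_a$ there. Put
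\[
\phi_d(v):=\det(I+S_v)\,e^{-\tr S_v},\qquad v\in\C^k .
\]
Any complex matrix $S$ satisfies $|\det(I+S)|^2\le\exp\tr(S+S^*+S^*S)$. Thus $|\phi_d(v)|\le e^{C|v|^2}$ uniformly in
$d$. For small real $v$, by \eqref{traces},
\[
\log\phi_d(v)=\sum_{n\ge2}\frac{(-1)^{n-1}}n\tr S_v^n\longrightarrow\log\frac{w(y+v)}{w(y)}-\pd_v\log w(y).
\]
By Montel's theorem and the identity theorem, $\phi_d$ converges locally uniformly on $\C^k$. So near each point $w$
agrees with an entire function of order at most two, and by connectedness it is always the same one. For real $v$ the
matrix $S_v$ is real symmetric, so $z\mapsto\phi_d(zv)$ has only real zeros. Hurwitz's theorem finishes the proof.
\end{proof}

\section{Results for the limiting diffusion}

In the first two subsections $Y$ is a Langevin diffusion on an open convex set $\Om\subset\R^k$.

\subsection{The reflection group}

\begin{lem}\label{lem:entire}
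There is a subalgebra $\A_0\subset\A$, closed under $\cL$, whose elements extend to entire functions and separate the
points of $\overline\Om$.
\end{lem}

\begin{proof}
Call a diffuse field $F$ \emph{entire} if $\sum_nr^n\|D^nL^jF\|_p/n!<\infty$ for all $r$, $j$ and $p$. This property is
preserved by sums, $L$ and $D$. By \eqref{leibniz},
\[
\|D^n(F\cdot G)\|_p\le C\sum_{i=0}^n\binom ni\|D^iF\|_{2p}\|D^{n-i}G\|_{2p},
\]
with $C$ independent of $n$. Together with \eqref{Lprod} and induction on $j$, this shows that products of entire fields
are entire. Let $\A_0$ be the set of functions with an entire lift. It is an algebra closed under $\cL$. It contains
$Q_t\A$ for $t>0$, since \eqref{smoothing} gives $\|D^nP_tF\|_p\le(n/2t)^{n/2}\|F\|_p$.

Let $F$ be an entire lift of $g$ and let $|v|=1$. As $S_vE_v\equiv0$, repeated differentiation gives
$\pd_v^ng\equiv D^nF[E_v,\dots,E_v]$. Hence $\|\pd_v^ng\|_{L^2(\mu)}\le\|D^nF\|_2$. By polarisation, all partial
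derivatives of order $n$ obey this bound with an extra factor $e^n$. The Sobolev inequality on small balls then shows
that $g$ is real analytic and that its Taylor series converge on all of $\C^k$.

The first inequality in \eqref{smoothing} passes to the limit as $|\nabla Q_tg|^2\le Q_t|\nabla g|^2$ for $g\in\A$, and
extends by density to the domain of $\cE$. Take $h\in C_c^\infty(\R^k)$ and put $h_\eta:=\int\chi_\eta(t)Q_th\,dt$, where
$\chi_\eta$ is a smooth probability density supported in $[\eta,2\eta]$. Then $h_\eta\in Q_{\eta/2}\A\subset\A_0$. By
convexity, the $h_\eta$ are uniformly Lipschitz on $\overline\Om$. They tend to $h$ in $L^2(\mu)$ as $\eta\to0$, hence
pointwise on $\overline\Om$. This proves separation.
\end{proof}

By the constant rank theorem, a family of smooth functions that separates the points of a manifold supplies local
coordinates somewhere on it. Fix $g_1,\dots,g_k\in\A_0$ whose Jacobian $J$ is not identically zero. We identify $w$ and
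the elements of $\A_0$ with their entire extensions. Then, on all of $\R^k$,
\begin{equation}\label{global}
w\,\cL g=w\,\Delta g+\nabla w\cdot\nabla g,\qquad \Ga(g,h)=\nabla g\cdot\nabla h\qquad(g,h\in\A_0).
\end{equation}

\begin{lem}\label{lem:mirror}
Every non-empty relatively open $\Sigma\subset\pd\Om$ meets a hyperplane whose reflection fixes every element of $\A_0$.
\end{lem}

\begin{proof}
We shrink $\Sigma$ freely. Either $w$ vanishes on $\Sigma$, or we may assume $w>0$ there. In the second case, Green's
formula applied to $\cE(g,h)=-\int h\,\cL g\,d\mu$, with $h\in C_c^\infty(\R^k)$, shows that each $g\in\A_0$ has zero
normal derivative almost everywhere on $\Sigma$. Then $J=0$ on $\Sigma$. In both cases a non-zero entire function
vanishes on $\Sigma$. Some derivative of it vanishes on $\Sigma$ while its gradient does not vanish identically there.
Since $\Sigma$ is a topological hypersurface, we may therefore assume that it is an analytic one.

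Let $u$ be the signed distance to $\Sigma$, positive in $\Om$, and let $z$ be the nearest point of $\Sigma$. After
shrinking, $w=u^mw_1$ with $m\in\N_0$ and $w_1$ analytic and positive. Thus
\[
\cL=\pd_u^2+\frac mu\,\pd_u+\cL',
\]
where $\cL'$ has analytic coefficients and contains at most one $u$-derivative. Every $g\in\A_0$ has $\pd_ug=0$ on
$\Sigma$. For $m=0$ this was just shown, and for $m>0$ it holds because $\cL g$ is analytic.

Call a germ at a point of $\Sigma$ \emph{admissible} if it is an analytic function of finitely many elements of $\A_0$.
By the chain rule, admissible germs are closed under $\cL$ and $\Ga$, and satisfy $\pd_ub=0$ on $\Sigma$. If
$b=c(z)u^j+O(u^{j+1})$ with $c\not\equiv0$ and $j\ge2$, then
\[
\cL b=j(j-1+m)\,c(z)u^{j-2}+O(u^{j-1}).
\]
Order one being impossible, \emph{every non-zero admissible germ vanishes to even order along $\Sigma$}.

By separation, we may assume that some $b_1,\dots,b_{k-1}\in\A_0$ restrict to coordinates on $\Sigma$. Subtract from
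each $g_i$ the analytic function of $b_1,\dots,b_{k-1}$ that agrees with it on $\Sigma$. Since $J\not\equiv0$, one of the
differences is non-zero. Applying $\cL$ repeatedly, moving the base point and changing sign if needed, we obtain an
admissible germ $b_k=c(z)u^2+O(u^3)$ with $c>0$. So $b_k=\tau^2$, where $(b_1,\dots,b_{k-1},\tau)$ is an analytic chart.

The even part in $\tau$ of an admissible germ is an analytic function of $b_1,\dots,b_k$. Its odd part is therefore
admissible, and must be zero. Thus the involution $\sigma:\tau\mapsto-\tau$ fixes all admissible germs. In particular it
fixes $b_i$ and $\nabla b_i\cdot\nabla b_j$ for $i,j\le k$. As the $b_i$ are local coordinates off $\Sigma$, the map
$\sigma$ is a local Euclidean isometry. It fixes the hypersurface $\Sigma$ pointwise and is not the identity, so it is a
reflection. The identities $g\circ\sigma=g$ extend to $\R^k$ by analyticity.
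\end{proof}

\begin{prop}\label{prop:chamber}
Assertion (i) of Theorem \ref{thm:main} holds.
\end{prop}

\begin{proof}
Let $W$ be generated by all reflections that fix every element of $\A_0$. If $\sigma\in W$ and $y,\sigma y\in\Om$, then
$\sigma y=y$ by separation. Hence the open sets $\sigma\Om$, $\sigma\in W$, are pairwise disjoint. It follows that $W$ is
discrete and that no mirror meets $\Om$. The union of the mirrors is closed, so by Lemma \ref{lem:mirror} it contains
$\pd\Om$. Thus $\Om$ is a chamber.

The equations \eqref{global} for $g_1,\dots,g_k$ determine $\nabla\log|w|$ where $wJ\ne0$. For a reflection
$\sigma\in W$, the function $w\circ\sigma$ satisfies the same equations. So it is a constant multiple of $w$, and the
constant is $\pm1$ since $\sigma^2=1$. Hence $|w|$ is $W$-invariant, and the real zeros of $w$ lie on mirrors. Let $m_H$
be the order of vanishing of $w$ along $H$. This is a multiplicity.

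Fix $y\in\Om$. For almost every $v$, the line $y+\R v$ meets each mirror $H$ transversally, at a point that lies on no
other mirror and where $w/\ell_H^{m_H}\ne0$. By Lemma \ref{lem:det}, the function $z\mapsto(w/\Pi_m)(y+zv)$ is then
entire, of order at most two, and without zeros. By Hadamard's theorem its logarithm is a polynomial of degree at most
two. So the Taylor terms of $V:=-\log(w/\Pi_m)$ at $y$ vanish beyond degree two. Finally, $V$ is invariant because $|w|$
and $|\Pi_m|$ are.
\end{proof}

\subsection{Corners}

\begin{rem}\label{rem:domain}
Let $w$ be as in Theorem \ref{thm:main}(i). A smooth $W$-invariant function $g$ has $\pd_Hg=O(\ell_H)$. One may
therefore integrate by parts against any function in the domain of $\cE$: cut off at distance $\eta$ from the walls, and
let $\eta\to0$ by dominated convergence. Also $\cL g$ is again smooth and invariant. Hence $g\in\A$ if its restriction to
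$\overline\Om$ has compact support, or if $W$ is finite and $g$ is a polynomial. The invariant polynomials
(trigonometric ones, on an alcove) form a dense union of finite-dimensional $\cL$-invariant spaces, and so determine
$Q_t$. This also confirms that the classical radial processes used in Section 2 have the form \eqref{form}.
\end{rem}

\begin{prop}\label{prop:corner}
Assertion (ii) of Theorem \ref{thm:main} holds.
\end{prop}

\begin{proof}
Move the given point of $\overline\Om$ to the origin, and define $M$ and $\Delta_m$ using the mirrors through $0$. Let
$B$ be a ball about $0$ whose closure meets no other mirror. Let $\cO$ be the algebra of $W_0$-invariant analytic
functions on $B$. By (i), $\cL$ maps $\cO$ into itself and lowers the order of vanishing at $0$ by at most two. Hence
\begin{equation}\label{order}
\Ga_i(g)\in\cO\ \text{ for }g\in\cO,\qquad\Ga_i(g)(0)=0\ \text{ if $g$ vanishes at $0$ to order greater than $i$}.
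\end{equation}
By Remark \ref{rem:domain}, a radial cutoff turns each $g\in\cO$ into an element of $\A$ without changing it on
$U:=\Om\cap\frac12B$. We use lifts of these elements.

\emph{Step 1: identities over $U$.} Let $R$ lift $|y|^2/2$ and put $\Theta:=D^2R$. Let $F$ lift a homogeneous
$W_0$-invariant polynomial $p$ of degree $n\ge1$. From \eqref{chain}, $S_aE_b\equiv0$ and Euler's identity,
\begin{equation}\label{euler}
\Theta\,DF\equiv DF,\qquad D^2F\,DR\equiv(n-1)\,DF .
\end{equation}
By \eqref{traces}, part (i) and the product formula for the sine,
$\tr S_v^{j+1}\equiv\sum_Hm_H(\pd_v\ell_H/\ell_H)^{j+1}$ for $j\ge2$, the sum being over all mirrors. Differentiate this
polynomial identity in $v$, at $v=y$ and in the direction $\nabla p$. With \eqref{chain} this gives
\begin{equation}\label{lap}
\tr(\Theta^jD^2F)\equiv\Delta p+\sum_Hm_H\Big(1-\frac{\ell_H(0)}{\ell_H}\Big)^j\,\frac{\pd_Hp}{\ell_H}
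=\Delta_mp+r_j\qquad(j\ge2).
\end{equation}
Here $r_j\in\cO$ collects the mirrors that miss the origin, and vanishes there to order at least $j$.

\emph{Step 2: a subspace of dimension $M$.} Let $p$ run through a homogeneous basis of the invariants. Apply (R2) at the
origin to \eqref{euler} and \eqref{lap}, to the identities for products and inner products of gradients of the lifts, to
all their derivatives and Leibniz expansions, and to \eqref{gamman}. By \eqref{order}, all derivatives of our lifts are
bounded at the points $x_d$.

Taking $p=|y|^2/2$ in \eqref{lap} gives $\tr\Theta(x_d)^j\to M$ for $j\ge3$. Thus $\tr\Theta^4(\Theta-1)^4\to0$ at $x_d$,
while $\tr\Theta^2$ stays bounded. So exactly $M$ eigenvalues tend to $1$, and the others tend uniformly to $0$. Identify
the span of the corresponding $M$ eigenvectors isometrically with $\R^M$, and let $\Theta_0$ be the orthogonal projection
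of $\R^d$ onto it. Then $\Theta(x_d)-\Theta_0\to0$ in operator norm.

\emph{Step 3: the polynomials.} For $v\in\R^M$ and any of our fields $T$, form the formal series
\[
T\{t\}:=\sum_{i\ge0}\frac{t^i}{i!}\,D^iT(x_d)[v,\dots,v],
\]
whose coefficients are bounded sequences, taken modulo sequences tending to zero. This operation respects products and
the identities of Step 1, and $\frac d{dt}T\{t\}=(DT)\{t\}[v]$.

We have $DR\{t\}=tv+O(t^2)$. Suppose that $t^ia$, with $i\ge2$, is the next non-zero term. Since
$\Theta\{t\}v=\frac d{dt}DR\{t\}$, comparing coefficients of $t^i$ in $\Theta\,DR\equiv DR$ gives $ia+\Theta_0a=a$, which
forces $a=0$. So $DR\{t\}=tv$ for every $v$. By polarisation, $\Theta\{t\}$ is the identity on $\R^M$.

The second identity in \eqref{euler} now reads $t\frac d{dt}DF\{t\}=(n-1)DF\{t\}$. Hence $DF\{t\}=t^{n-1}b$ for some $b$,
and the first identity gives $\Theta_0b=b$. Pass to a subsequence along which the restrictions to $\R^M$ of all the
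tensors $D^iF(x_d)$ converge. We obtain a homogeneous polynomial $\hat p$ of degree $n$ on $\R^M$ with
\[
F\{t\}=\hat p(tv),\qquad DF\{t\}=\nabla\hat p(tv).
\]
With $\hat1:=1$, the map $p\mapsto\hat p$ is a graded homomorphism, and it takes $|y|^2$ to $|v|^2$.

\emph{Step 4: the Laplacian.} Write $\Theta\{t\}=\Theta_0+\Xi$. By Step 3 and symmetry, $\Xi\Theta_0=\Theta_0\Xi=0$, so
$\Theta\{t\}^j=\Theta_0+\Xi^j$. The constant coefficient of $\Xi$ tends to zero in operator norm, and all its
coefficients are bounded in Hilbert-Schmidt norm. Therefore $\Xi^j=O(t^j)$ for $j\ge2$. Also $r_j\{t\}=O(t^j)$ by
\eqref{order}. So \eqref{lap} becomes
\[
(\Delta\hat p)(tv)=\tr\big(\Theta_0\,D^2F\{t\}\big)=\widehat{\Delta_mp}\,(tv)+O(t^j).
\]
Taking $j>n$ proves \eqref{iso}.
\end{proof}

\begin{lem}\label{lem:realise}
Let $W$ be finite, with chamber $\Om$, and let $(W,m)$ be isoparametric. There is a continuous surjection
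$\pi:\R^M\to\overline\Om$, with $\hat p=p\circ\pi$, that maps the standard stationary OU process to the Langevin diffusion
with density proportional to $e^{-|y|^2/2}\Pi_m$. Every Langevin diffusion on $\Om$ with density $e^{-V}\Pi_m$ as in
Theorem \ref{thm:main}(i) is attainable.
\end{lem}

\begin{proof}
Let $\mu$ have density proportional to $e^{-|y|^2/2}\Pi_m$. The homomorphism intertwines $\Delta_m-y\cdot\nabla$ with
$\Delta-v\cdot\nabla$. Both operators act on a homogeneous polynomial of degree $n$ as $-n$ plus a term of lower degree.
By Remark \ref{rem:domain}, the homomorphism intertwines the two semigroups. Letting $t\to\infty$ shows that the Gaussian
mean of $\hat p$ equals $\int p\,d\mu$.

Let $\mathbf p$ be a vector of homogeneous generators of the invariants. It is proper and injective on $\overline\Om$.
Under either measure the radius has the $\chi_M$ law and is independent of the direction. So $\mathbf p$ and
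$\hat{\mathbf p}$, evaluated at the respective random directions, have equal moments. Being bounded, they have equal laws
and equal supports. By homogeneity, $\pi:=\mathbf p^{-1}\circ\hat{\mathbf p}$ is well defined, continuous and onto, and
carries Gaussian measure to $\mu$. The invariant polynomials are dense in $L^2(\mu)$, so composition with $\pi$
intertwines the semigroups on $L^2(\mu)$. This proves the first assertion.

For general $V$, integrability forces its Hessian to be positive definite. Its minimum point is fixed by $W$ and may be
taken as the origin. The Hessian commutes with each reflection, so the normal of each mirror lies in one of its
eigenspaces. The diffusion therefore splits into independent components along these eigenspaces. Each is a rescaling, in
space and time, of the corresponding component for $V=|y|^2/2$. Now apply Lemma \ref{lem:constr}.
\end{proof}

For Dyson's model we use the theorem of Jordan, von Neumann and Wigner \cite{jnw}; see also \cite[Chs.~IV--V]{fk}.
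Consider a finite-dimensional real commutative algebra that is power-associative, and in which a sum of squares of
non-zero elements is never zero. Such an algebra is a Jordan algebra and a direct sum of simple ones. Orthogonal
idempotents $e_1,\dots,e_N$ summing to the unit split it into Peirce spaces $J_{ab}$, $a\le b$, and multiplication by
$\sum_ay_ae_a$ equals $(y_a+y_b)/2$ on $J_{ab}$. If $N\ge3$, $\dim J_{aa}=1$ and $\dim J_{ab}=\beta>0$ for all $a<b$, then
the algebra is simple of rank $N$, and $\beta\in\{1,2,4\}$ or $(N,\beta)=(3,8)$.

\begin{lem}\label{lem:jordan}
If the symmetric group on $N\ge3$ coordinates, with multiplicity $\beta\ge1$, is isoparametric, then
$\beta\in\{1,2,4\}$ or $(N,\beta)=(3,8)$.
\end{lem}

\begin{proof}
The map $\pi$ of Lemma \ref{lem:realise} is smooth on $\pi^{-1}(\Om)$, an open set of full measure. There
$\Delta(g\circ\pi)=(\Delta_mg)\circ\pi$ for all smooth $g$, because the basic invariants are coordinates on $\Om$. Let
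$Z_a$ be the components of $\pi$, with ordinary gradients $E_a$ and Hessians $S_a$. The computations of Lemmas
\ref{lem:oneill} and \ref{lem:det} apply with $\nabla,\Delta$ in place of $D,L$, with $w=\Pi_m$, and with equalities
throughout. So the $E_a$ are orthonormal, $S_aE_b=0$, and \eqref{traces} holds. Differentiating $|v|^2=\sum_aZ_a^2$ gives
$v=\sum_aZ_aE_a$.

The function $C:=\frac16\sum_aZ_a^3$ is a cubic form on $\R^M$. Define a commutative product by
$\langle u\circ u',\cdot\,\rangle:=\nabla^3C[u,u',\cdot\,]$. Differentiating $\nabla^2C\,E_b=Z_bE_b$ along $E_a$ gives
$E_a\circ E_b=\delta_{ab}E_b$. Hence almost every $v$ lies in an associative subalgebra, and the product is
power-associative by continuity. The vector $e:=\sum_aE_a$ is the gradient of a linear form, so it is constant. It is a
unit, since $e\circ v=v$ for almost every $v$. Also $\langle u\circ u,e\rangle=|u|^2$, which gives the condition on sums
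of squares.

Multiplication by $v$ is the matrix $\nabla^2C(v)$. By \eqref{chain} and \eqref{traces},
\[
\tr\big(\nabla^2C(v)\big)^n=\sum_aZ_a^n+\beta\sum_{a<b}\Big(\frac{Z_a+Z_b}2\Big)^n\qquad(n\ge2).
\]
Choose $v$ so that the numbers $(Z_a+Z_b)/2$, $a\le b$, are distinct and non-zero. The Peirce spaces of $E_1,\dots,E_N$
then have dimensions $1$ and $\beta$, and the quoted theorem applies.
\end{proof}

\subsection{Regularity in dimension one}\label{sec:one}

\begin{lem}\label{lem:regular}
An attainable diffusion as in Theorem \ref{thm:one} becomes a Langevin diffusion on an open interval after a continuous
strictly increasing change of variable.
\end{lem}

\begin{proof}
Put $Y$ in natural scale $s$ on an interval $I$, normalised so that $\mu$ is the speed measure. Then $\mu$ has full
support and $\cE(g,g)=\int_Ig'^2ds$, defined for all locally absolutely continuous $g\in L^2(\mu)$ of finite energy
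\cite[\S2.2.3 and \S3.5]{cf}. In particular, elements of $\A$ are continuous on $I$. For $g\in\A$,
\begin{equation}\label{oned}
g'(s+)=\int_{I\cap(-\infty,s]}\cL g\,d\mu,\qquad \Ga(g)\,d\mu=g'^2\,ds .
\end{equation}
The point is that $\Ga(g)\in\A$ by \eqref{gamman}, so $\Ga(g)$ is continuous.

Let $K$ be a non-degenerate compact interval in the interior of $I$. Since $\A$ is a core, $\cL\A$ is dense among the
functions of mean zero. Choose $g\in\A$ with $\cL g$ close to a bounded strictly decreasing function of mean zero. By
\eqref{oned}, we can arrange that $g'$ is bounded below by a positive constant on $K$, and near each endpoint of $I$ that
is an atom of $\mu$.

Let $U$ be a component of $\{\Ga(g)>0\}\cap\operatorname{int}K$; this set is not empty, by \eqref{oned}. On $U$ the
measure $\mu$ has no atoms, so $g'$ is continuous. Put $w:=g'/\sqrt{\Ga(g)}$ and $dy:=w\,ds$. Then $d\mu=w\,dy$, and
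$\cE$ takes the form \eqref{form} in the variable $y$. Every $h\in\A$ satisfies $\pd_yh=\Ga(h,g)/\sqrt{\Ga(g)}$, so by
induction all elements of $\A$ are smooth in $y$. As $\pd_y\log g'=\cL g/\sqrt{\Ga(g)}$, the density $w$ is smooth too.

By Lemma \ref{lem:det}, $\log w$ is concave in $y$. The $y$-length of $U$ is finite by Cauchy-Schwarz, so $w$ is bounded
above on $U$. Hence $\Ga(g)=g'^2/w^2$ is bounded away from zero on $U$, and by continuity $U=\operatorname{int}K$.

Since $K$ was arbitrary and $w^2=d\mu/ds$, this description holds on the whole interior of $I$. There $w$ is log-concave
and integrable in $y$, hence bounded. If an endpoint were an atom, then $\Ga(g)$ would vanish at it by \eqref{oned},
while $\Ga(g)=g'^2/w^2$ would stay away from zero nearby. This contradicts continuity, so $\mu$ is carried by the
interior.
\end{proof}

\end{document}
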